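# How Often Can a Proximal Stochastic Quasi-Newton Algorithm Change Its Metric?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study variance-reduced proximal stochastic methods that rebuild their metric every $Z$ steps from past information. Up to constants that depend on the eigenvalue ratio of the metrics, we determine how small $Z$ may be. With long stages, the number of gradients sampled under each metric must be of the order of the condition number $\kappa$. Above the threshold, the method converges as fast as with a fixed metric. Below it, the expected error can grow exponentially on a two-dimensional quadratic problem, however small the step size. We find the threshold for every stage length, both with and without a regularizer. For $n\ge Z$ components, the resulting complexity is $O((n+\kappa\sqrt{n/Z})\log(1/\varepsilon))$. We also show that the rate stated by Luo, Chen, Zhang and Li fails for their own rank-one metrics.

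## 1 Introduction

Our object is the composite problem

$$\min_{x\in\mathbb R^d}P(x)=F(x)+R(x),\qquad F(x)=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$

with smooth convex losses $f_i$ and a convex regularizer $R$. Elastic-net regression and constrained ridge regression are typical cases. Let $\kappa$ denote the condition number.

Among first-order methods, SVRG [8] and Prox-SVRG [15] solve (1) with $O((n+\kappa)\log(1/\varepsilon))$ component gradients. By a change of variables, this bound also holds in any fixed, well-conditioned metric.

Stochastic quasi-Newton methods keep changing the metric [2], and their analyses usually use only bounds on its eigenvalues. For $R=0$, Moritz et al. [10] and Gower et al. [5] proved linear convergence with steps of order $1/\kappa$. For well-conditioned metrics, this leads to the factor $n+\kappa^2$. Analyses in the style of nonconvex SVRG [11] also allow changing metrics and carry a factor $n^{2/3}$ [14, 16]. Recursive gradient estimators reduce it to $\sqrt n$ [4]. Linear rates for related methods are stated in [13, 17].

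Luo, Chen, Zhang and Li [9] combined Prox-SVRG with the rank-one metric of Becker and Fadili [1], rebuilt every $Z$ steps. They state a rate of the fixed-metric type in which $Z$ does not appear. Their proof telescopes squared distances over a stage as though all were measured in one metric. A similar telescoping problem affected the analysis of Adam [12]. There the metric depends on the current sample, whereas here it is chosen before the sample is drawn.

This paper asks how long a metric must be kept. Let $b$ be the batch size, $m$ the stage length and $h$ the normalized step size. The dwell-time argument for switched systems [6] suggests waiting about $\kappa/h$ steps. We prove that the true threshold is

$$bZ\asymp\min\{\kappa,hm\}\quad\text{in general},\qquad b\max\{Z,1/h\}\asymp\min\{\kappa,hm\}\quad\text{if }R=0.$$

Theorem 1 gives convergence above the threshold, and Theorem 2 gives divergence below it. For $Z=1$ the complexity factor is $n+\sqrt n\,\kappa$, and a factor $n+\kappa$ cannot follow from eigenvalue bounds alone. Theorem 3 is a counterexample to the rate in [9] for the algorithm of that paper itself.

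## 2 Notation and Preliminaries

We write $\|x\|_H^2=x^THx$ and $\operatorname{prox}_Q^H(x)=\arg\min_z\{Q(z)+\frac12\|z-x\|_H^2\}$. This map is nonexpansive in $\|\cdot\|_H$. The Moreau envelope is

$$P_\lambda(x)=\min_z\Big\{P(z)+\frac1{2\lambda}\|z-x\|^2\Big\}.$$

It is convex and differentiable. If $p$ attains the minimum, then $\nabla P_\lambda(x)=(x-p)/\lambda\in\partial P(p)$.

**Assumption 1.** Each $f_i$ is convex with an $L$-Lipschitz gradient, $F$ is $\mu$-strongly convex, and $R$ is closed, proper and convex.

Let $\kappa=L/\mu$, let $x_*$ solve (1), and put $P_*=P(x_*)$. We also use

$$D(x,z)=F(x)-F(z)-\nabla F(z)^T(x-z)\ge0.$$

**Assumption 2.** Every metric satisfies $\gamma I\preceq H\preceq\chi\gamma I$. It may depend on the past and on extra randomness, but not on gradient samples that are yet to be drawn.

## 3 The Proximal Stochastic Algorithm with a Changing Metric

Let $Z$ divide $m$, and let $\tilde x_0\in\operatorname{dom}R$.

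> **Algorithm 1.** For $s=1,2,\dots$, set $x_0=\tilde x=\tilde x_{s-1}$. For $k=0,\dots,m-1$:
>
> 1. If $Z$ divides $k$, choose a new metric $H$.
> 2. Draw a batch $\mathcal S_k$ of $b$ independent uniform indices.
> 3. Set $v_k=\nabla F(\tilde x)+\frac1b\sum_{i\in\mathcal S_k}(\nabla f_i(x_k)-\nabla f_i(\tilde x))$.
> 4. Set $x_{k+1}=\operatorname{prox}^H_{\eta R}(x_k-\eta H^{-1}v_k)$.
>
> End the stage with $\tilde x_s=\frac1m\sum_{k=1}^mx_k$.

The normalized step size is $h=\eta L/\gamma$. The quantity that decides convergence is

$$B=\begin{cases}bZ&\text{for the class of all regularizers},\\ b\max\{Z,1/h\}&\text{for the class }R=0.\end{cases}$$

The noise $\Delta_k=v_k-\nabla F(x_k)$ has conditional mean zero. We need the variance bound of [15] with an arbitrary reference point.

**Lemma 1.** For every $z$, conditionally on the past,

$$\mathbb E\|\Delta_k\|^2\le\frac{4L}b\big(D(x_k,z)+D(\tilde x,z)\big).$$

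*Proof.* The variance is at most $\frac1{bn}\sum_i\|\nabla f_i(x_k)-\nabla f_i(\tilde x)\|^2$. Insert $\nabla f_i(z)$ and use

$$\|\nabla f_i(x)-\nabla f_i(z)\|^2\le2L\big(f_i(x)-f_i(z)-\nabla f_i(z)^T(x-z)\big).\qquad\blacksquare$$

Section 4 uses only unbiasedness and this lemma. The importance-sampled estimator of [9] has both properties, with $b$ replaced by $1$ and $L$ by the mean Lipschitz constant. To see this, apply the last inequality to each batch sum.

## 4 Convergence Analysis

Rescale so that $\gamma=L=1$. Then $\eta=h$, $\mu=1/\kappa$ and $I\preceq H\preceq\chi I$. Assume $\eta\le1/2$. We study one stage and condition on its snapshot $\tilde x$. The first lemma is standard.

**Lemma 2.** Let $x^+=\operatorname{prox}^H_{\eta R}(x-\eta H^{-1}(\nabla F(x)+\Delta))$. For every $z$,

$$P(x^+)\le P(z)+\frac{\|x-z\|_H^2-\|x^+-z\|_H^2}{2\eta}+\Delta^T(z-x)+\eta\|\Delta\|^2.$$

*Proof.* Optimality of $x^+$ gives

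$$R(x^+)\le R(z)+(\nabla F(x)+\Delta)^T(z-x^+)+\frac{\|x-z\|_H^2-\|x^+-z\|_H^2-\|x^+-x\|_H^2}{2\eta}.$$

Add $F(x^+)\le F(z)+\nabla F(x)^T(x^+-z)+\frac12\|x^+-x\|^2$. Then use $\Delta^T(x-x^+)\le\eta\|\Delta\|^2+\|x^+-x\|^2/(4\eta)$. ∎

We need a potential $\Phi$ that does not depend on the metric. Following Davis and Drusvyatskiy [3], we use a Moreau envelope, and we match its parameter to the lifetime of a metric. Split the stage into $N=m/\ell$ blocks of length $\ell$, and put $T=\eta\ell$ and $\Lambda=\eta m$. There are two settings:

- **(i)** For any $R$, take $\ell=K=Z$ and $\Phi=P_\lambda$ with $\lambda=T/(2\chi)$.
- **(ii)** For $R=0$, we may instead take $\ell=1$, $K=\min\{m,1/\eta\}$ and $\Phi=F$.

In both settings $\ell\le K$ and $P_*\le\Phi\le P$. Define

$$V_r=\mathbb E\Phi(x_{r\ell}),\qquad A_r=\frac1\ell\sum_{j=1}^{\ell}\mathbb EP(x_{r\ell+j}),$$

$$d_r=\frac T{8\chi}\mathbb E\|\nabla\Phi(x_{r\ell})\|^2,\qquad\beta_r=\frac{\chi\eta}K\sum_{j=0}^{\ell-1}\mathbb E\|\Delta_{r\ell+j}\|^2,$$

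and the partial sums $S_r=\sum_{j<r}d_j$ and $W_r=\sum_{j<r}\beta_j$.

**Lemma 3.** In both settings,

$$\max\{V_{r+1},A_r\}\le V_r-d_r+\beta_r,\tag{2}$$

$$\mathbb E\|x_k-\tilde x\|^2\le64\chi\Lambda(S_r+W_r)\quad\text{for }k\le r\ell,\tag{3}$$

$$V_r-P_*\le(2+4\chi\kappa/T)\,d_r.\tag{4}$$

*Proof.* Consider setting (i). Condition on the start $x=x_{r\ell}$ of a block and on its metric. Put $\xi=\nabla P_\lambda(x)$ and $p=x-\lambda\xi$. The choice of $\lambda$ gives

$$P(p)+\frac{\|x-p\|_H^2}{2T}\le P_\lambda(x)-\frac\lambda4\|\xi\|^2.\tag{5}$$

Summing Lemma 2 over the block with $z=p$ proves (2) for $A_r$.

Let $\bar x_0=x,\bar x_1,\dots,\bar x_\ell$ be the iterates obtained with exact gradients in the same metric. By Lemma 2 with $\Delta=0$, their objective values are nonincreasing, and $P(\bar x_\ell)$ is at most the left side of (5).

The exact gradient step and the proximal map are both nonexpansive in $\|\cdot\|_H$. Since the noise is centered,

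$$\mathbb E\|x_{r\ell+j}-\bar x_j\|^2\le\eta^2\sum_{i<j}\mathbb E\|\Delta_{r\ell+i}\|^2\le2\lambda\beta_r.\tag{6}$$

Now $P_\lambda(x_{r\ell+\ell})\le P(\bar x_\ell)+\|x_{r\ell+\ell}-\bar x_\ell\|^2/(2\lambda)$ proves (2) for $V_{r+1}$.

Since $\xi\in\partial P(p)$, the point $p$ is fixed by a step that uses the gradient $\nabla F(p)-\xi$. An exact step therefore moves $p$ by at most $\eta\|\xi\|$ in the $H$-norm. Hence $\|\bar x_j-p\|_H\le(\sqrt\chi\lambda+T)\|\xi\|$, and so $\|\bar x_j-x\|\le2T\|\xi\|$. With (6), this gives

$$\mathbb E\|x_{r\ell+j}-x_{r\ell}\|^2\le64\chi T(d_r+\beta_r).$$

Cauchy–Schwarz over at most $N$ blocks proves (3). Strong convexity gives $P_\lambda(x)-P_*\le\frac12(\kappa+\lambda)\|\xi\|^2$, which proves (4).

In setting (ii), smoothness gives

$$\mathbb EF(x_{r+1})\le\mathbb EF(x_r)-\frac\eta{2\chi}\mathbb E\|\nabla F(x_r)\|^2+\frac{\eta^2}2\mathbb E\|\Delta_r\|^2.$$

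This implies (2), because $K\le1/\eta$. The preconditioned noise terms are martingale differences, so

$$\mathbb E\|x_k-\tilde x\|^2\le2\eta^2m\sum_{j<k}\mathbb E\|\nabla F(x_j)\|^2+2\eta^2\sum_{j<k}\mathbb E\|\Delta_j\|^2.$$

This implies (3), because $K\le m$. Finally, $F-P_*\le\frac\kappa2\|\nabla F\|^2$ implies (4). ∎

**Theorem 1.** For every $\chi\ge1$ there are $c,C>0$ with the following property. If $h\le c$ and $B\ge C\min\{\kappa,hm\}$, then

$$\mathbb E[P(\tilde x_s)-P_*]\le\big(1-c\min\{1,hm/\kappa\}\big)^s\,\big(P(\tilde x_0)-P_*\big).$$

*Proof.* Use setting (ii) if $R=0$ and $1/\eta>Z$, and setting (i) otherwise. Take $c\le1/C$, so that $bm\ge C\Lambda$. In both settings we then have

$$bK\ge C\min\{\kappa,\Lambda\}.\tag{7}$$

Put $\theta=\chi\Lambda/(bK)$. For every fixed $z$, Lemma 1 gives

$$W_r\le4\theta\Big(2D(\tilde x,z)+\frac1m\sum_{k=1}^{r\ell}\mathbb ED(x_k,z)\Big).\tag{8}$$

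We compare $\theta$ with a small constant $\theta_0=\theta_0(\chi)$, chosen in Case 1.

*Case 1: $\theta\le\theta_0$.* Let $z$ minimize $Q(x)=P(x)+\|x-\tilde x\|^2/(2\Lambda)$, and put $G=P(\tilde x)-Q(z)$. Convexity of $Q-F$ and strong convexity of $Q$ give

$$D(x,z)\le Q(x)-Q(z),\qquad\|\tilde x-z\|^2\le2\Lambda G.$$

By (2), $A_j\le P(\tilde x)+W_r$ for $j<r$. Thus (3) and (8) yield

$$W_r\le4\theta\big(3G+W_r+32\chi(S_r+W_r)\big).$$

Set $c_1=1/(320\chi)$. Choose $\theta_0$ so small that this implies $W_r\le\frac{c_1}8(G+S_r)$ for all $r$. Then (2) gives

$$A_r\le P(\tilde x)-\tfrac12S_{r+1}+\tfrac18c_1G.\tag{9}$$

We claim that $A_r\le P(\tilde x)-\frac38c_1G$ whenever $r+1\ge N/2$. If $S_{r+1}\ge c_1G$, this follows from (9).

Otherwise $W_{r+1}\le c_1G$, and some $j\le r$ has $d_j\le2c_1G/N$. For this $j$,

$$\mathbb E\|\nabla\Phi(x_{j\ell})\|^2\le\frac{G}{20\Lambda},\qquad\mathbb E\|x_{j\ell}-z\|^2\le256\chi c_1\Lambda G+4\Lambda G\le5\Lambda G.$$

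Convexity of $\Phi$ and Cauchy–Schwarz give $V_j\le P(z)+G/2\le P(\tilde x)-G/2$. Hence $A_r\le V_j+W_{r+1}\le P(\tilde x)-G/4$, which proves the claim.

The claim covers at least half of the blocks, and (9) covers the rest. By convexity,

$$\mathbb EP(\tilde x_s)\le P(\tilde x)-c_1G/8.$$

Evaluate $Q$ at $\tilde x+t(x_*-\tilde x)$ with $t=\Lambda/(\kappa+\Lambda)$. Strong convexity of $P$ gives $G\ge t(P(\tilde x)-P_*)$, and the required contraction follows.

*Case 2: $\theta>\theta_0$.* Put $G_*=P(\tilde x)-P_*$ and $a=\frac1N\sum_rA_r-P_*$. By (2) and (4),

$$a\le\Big(\frac{4\chi\kappa}\Lambda+\frac1N\Big)S_N+\frac{W_N}N,\qquad S_N\le G_*+W_N.$$

Since $D(x,x_*)\le P(x)-P_*$, inequality (8) with $z=x_*$ gives $W_N\le4\theta(2G_*+a)$. Also $\theta/N\le\chi\eta$. Therefore

$$a\le\Big(\frac{4\chi\kappa}\Lambda+\frac1N\Big)G_*+\Big(\frac{16\chi^2\kappa}{bK}+8\chi\eta\Big)(2G_*+a).\tag{10}$$

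Take $C\ge\chi/\theta_0$. Then $\theta>\theta_0$ and (7) imply

$$bK\ge C\kappa,\qquad\frac\kappa\Lambda\le\frac\chi{C\theta_0},\qquad\frac1N\le\frac{\chi\eta}{\theta_0}.$$

For large $C$ and small $c$, both coefficients in (10) are at most $1/10$. So $\mathbb EP(\tilde x_s)-P_*\le a\le G_*/3$.

Iterating over the stages completes the proof. ∎

Inequality (10) does not use the case assumption. It shows that each stage divides the expected error by at least three whenever

$$h\le\frac1{160\chi},\qquad hm\ge80\chi\kappa,\qquad m\ge20Z,\qquad bZ\ge320\chi^2\kappa.$$

Up to numerical factors, the first two conditions are those of [9]. The last is the kind of condition that is missing there.

**Corollary 1.** For fixed $\chi$ and $1\le Z\le n$, Algorithm 1 can reduce the expected error by a factor $\varepsilon$ with

$$O\big((n+\kappa\sqrt{n/Z})\log(1/\varepsilon)\big)$$

component gradients.

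*Proof.* Take $h=c$, $m=Z\lceil\sqrt{n/Z}\rceil$ and $b=\lceil Cm/Z\rceil$. A stage costs $O(n)$ gradients, and $O(1+\kappa/\sqrt{nZ})$ stages halve the error. ∎

## 5 Divergence Analysis

The condition of Theorem 1 is necessary up to its constant. In the next example, noise displaces a fast coordinate. The next metric then turns the relaxation of that coordinate into motion of a slow coordinate. This motion leads away from the snapshot and so increases the noise.

**Theorem 2.** For every $\chi>1$ there is $c'>0$ with the following property. Suppose that $h\le1$ and $B\le c'\min\{\kappa,hm\}$. Then there are a quadratic problem on $\mathbb R^2$ in the corresponding class, a starting point $\tilde x_0\ne x_*$, and a rule for choosing between two fixed metrics, such that Assumptions 1 and 2 hold and

$$\mathbb E[P(\tilde x_s)-P_*]\ge4^s\big(P(\tilde x_0)-P_*\big)\quad\text{for all }s.$$

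In two dimensions, every metric is a multiple of the identity plus a matrix of rank at most one. So the structure used in [9] gives no protection by itself.

*Proof.* **The instance.** Fix $\epsilon\le10^{-5}$ so small that $[1-2\epsilon,1+2\epsilon]\subset[\chi^{-1/2},\chi^{1/2}]$ and $\chi^{-1/2}\ge3\epsilon$. Rescale so that $\gamma=\chi^{-1/2}$ and $\eta=\epsilon h$. Then $L=\gamma/\epsilon\ge3$.

For the general class let $\ell=Z$. For the class $R=0$, let $\ell$ be the least multiple of $Z$ with $h\ell\ge1$. In both cases $b\ell\le2B$. Put

$$n=2+2\lceil h\ell\rceil,\quad q=\frac2n,\quad\delta=\frac{\epsilon^2}{4800},\quad\nu=\frac{\delta^2}{b\ell},\quad t^2=\frac\nu{2q}.$$

Then $q\le1/2$, $q\ell\ge1/3$, $\nu\le q$ and $t\le1$. Writing $x=(u,y)$, define

$$f_{1,2}=\frac\nu4\|x\|^2+\frac12(y\pm tu)^2,\qquad f_i=\frac\nu4\|x\|^2\quad(i>2),\qquad R=\frac\varrho2y^2.$$

Here $\varrho=0$ if $h\ell\ge1$, and $\varrho=1/(h\ell)$ otherwise.

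The components are $3$-smooth and $F$ is $\nu$-strongly convex. The Hessian of $P$ is $M=\operatorname{diag}(\nu,\sigma)$ with $\sigma=q+\varrho+\nu/2$. With $T=\eta\ell$ and $\omega=T\nu$, we have

$$\omega\le Tq\le\epsilon,\qquad\epsilon/3\le T\sigma\le2\epsilon.$$

Since $\nu\ge\delta^2/(2B)$, a small enough $c'$ ensures that $\nu\ge L/\kappa$ and $\eta m\nu\ge128$.

The two metrics are

$$H_\pm=J_\pm^{-1}-\eta\nabla^2R,\qquad J_\pm=\begin{pmatrix}1&\pm\epsilon\\\pm\epsilon&1\end{pmatrix}.$$

Their eigenvalues lie in $[1-2\epsilon,1+2\epsilon]$. The proximal step becomes

$$x_{k+1}=x_k-\eta J\big(Mx_k+\Xi_k(x_k-\tilde x)\big),\tag{11}$$

where $\Xi_k$ is the batch average of the Hessians minus its mean. For every $w\in\mathbb R^2$,

$$\mathbb E\|\Xi_kw\|^2\le\frac{2q}b(t^2w_1^2+w_2^2).\tag{12}$$

Consider one stage. By the symmetry $u\mapsto-u$, assume that the snapshot has first coordinate $-a\le0$. Every $\ell$ steps, choose the sign so that $J_{12}y\le0$ at the current point, and keep it for that block.

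**The mean over a block.** Condition on the start of a block, and temporarily call it $x_0=(u_0,y_0)$. By (11),

$$\mathbb Eu_j=\phi_ju_0+\psi_j|y_0|,\tag{13}$$

where $\phi_0=1$, $\psi_0=0$ and

$$\phi_{j+1}=\phi_j-\eta\nu(\phi_j-\epsilon\psi_j),\qquad\psi_{j+1}=\psi_j+\eta\sigma(\epsilon\phi_j-\psi_j).$$

Induction gives $1-2\epsilon\le\phi_j\le1$ and $0\le\psi_j\le2\epsilon^2$ for $j\le\ell$. Hence $\phi=\phi_\ell$ and $\psi=\psi_\ell$ satisfy

$$\omega/2\le1-\phi\le\omega,\qquad\psi\ge\epsilon^2/6=800\delta.\tag{14}$$

**The spread over a block.** Put $w=x_0-\tilde x$ and

$$g=T\|Mx_0\|,\qquad\Sigma^2=\frac{\eta^2\ell q}b(t^2w_1^2+w_2^2).$$

By (11),

$$x_j-x_0=-\eta jJMx_0-\eta J\sum_{i<j}\Xi_iw-\eta J\sum_{i<j}(M+\Xi_i)(x_i-x_0).\tag{15}$$

Let $\Omega=\max_{j\le\ell}(\mathbb E\|x_j-x_0\|^2)^{1/2}$. Use $\|J\|\le2$, inequality (12), and orthogonality of martingale differences. The three terms in (15) then have $L^2$ norms at most

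$$2g,\qquad3\Sigma,\qquad2\big(T\sigma+\sqrt{2\eta Tq}\big)\Omega\le7\epsilon\Omega.$$

Thus $\Omega\le4(g+\Sigma)$, and the last term has norm at most $(g+\Sigma)/240$.

Let $X$ be the second coordinate of the middle term for $j=\ell$. It equals $-\eta/b$ times a sum of $b\ell$ independent centered copies of a variable $\Upsilon$. This variable takes the two values $(1\pm J_{21}t)(w_2\pm tw_1)$ with probability $q/2$ each, and is zero otherwise. Consequently,

$$\operatorname{Var}\Upsilon\ge\tfrac12\mathbb E\Upsilon^2\ge\tfrac q8(t^2w_1^2+w_2^2),\qquad\mathbb E(\Upsilon-\mathbb E\Upsilon)^4\le16\,\mathbb E\Upsilon^4\le\tfrac{128}q(\operatorname{Var}\Upsilon)^2.$$

Since $qb\ell\ge1/3$, we get $\mathbb EX^2\ge\Sigma^2/8$ and $\mathbb EX^4\le400(\mathbb EX^2)^2$. Hölder's inequality gives $\mathbb E|X|\ge\Sigma/60$. As $X$ is centered, $\mathbb E|z+X|\ge\frac12\mathbb E|X|$ for every constant $z$. Therefore $\mathbb E|y_\ell|\ge(\Sigma-g)/240$.

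Finally, $\Sigma\ge\omega|w_1|/(\sqrt2\,\delta)$ and $g\le\omega|w_1|+\omega a+|y_0|$. Hence

$$\mathbb E|y_\ell|+\tfrac12|y_0|\ge\frac\omega{400\delta}|w_1|-\frac{\omega a}2.\tag{16}$$

**Growth over a stage.** Return to the stage indices, and put $U_r=\mathbb Eu_{r\ell}+a$ and $Y_r=\mathbb E|y_{r\ell}|$. By (13),

$$U_0=0,\qquad U_{r+1}=\phi U_r+(1-\phi)a+\psi Y_r\ge0.$$

Apply this twice, and use (14) and (16):

$$U_{r+2}\ge(1-2\omega)U_r+\frac{\omega a}2+\psi\Big(\frac\omega{400\delta}U_r-\frac{\omega a}2\Big)\ge U_r+\frac{\omega a}4.$$

For $r=\lfloor k/\ell\rfloor$, equation (13) now gives

$$\mathbb Eu_k+a\ge U_r/2\ge(k\eta\nu/16-1)a.$$

Averaging over $k$, the first coordinate of the next snapshot has mean at least $(m\eta\nu/32-2)a\ge2a$.

Start from $\tilde x_0=(1,0)$. After $s$ stages, the first coordinate has mean absolute value at least $2^s$. Since $P-P_*\ge\nu u^2/2$, with equality at the start, Jensen's inequality finishes the proof. ∎

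No choice of parameters with $h\le1$ outside this divergent region improves the factor $n+\kappa\sqrt{n/Z}$ of Corollary 1. Indeed, put $\Lambda'=\min\{\kappa,hm\}$. From $c'\Lambda'<B\le bZ/h$ we get $bm\ge c'\Lambda'^2/Z$. Halving the error takes at least a constant times $\kappa/\Lambda'$ stages already for $f_i=\frac\mu2\|x\|^2$. The cost is thus at least a constant times

$$(n+bm)\,\kappa/\Lambda'\ge\max\{n,\ 2\kappa\sqrt{c'n/Z}\}.$$

The switching rule in Theorem 2 is adversarial, so we now turn to the actual rule of [9]. After each step $k$ divisible by $Z$, it averages $x_{k-Z},\dots,x_{k-1}$. Let $s$ be the difference of the last two averages, and let $A$ be a sampled Hessian at the latest one. The next inverse metric is

$$J(s,A)=\alpha\tau I+\frac{(s-\alpha\tau As)(s-\alpha\tau As)^T}{(1-\alpha)s^TAs},\qquad\tau=\frac{s^TAs}{\|As\|^2}.$$

We sample one Hessian uniformly. We take the tolerance for skipping the rank-one term to be below $1-\alpha$, and replace $s=0$ by any nonzero vector. The pseudocode of [9] has $\tau I$ where its analysis has $\alpha\tau I$, and the proof below covers both versions.

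The contraction factor stated in [9, Theorem 2] is

$$\rho=\frac{\Gamma\gamma^2+4\eta^2\mu\Gamma L(m+1)}{(\eta\gamma^2-4\eta^2\Gamma L)\mu m},$$

where the eigenvalue bounds $\gamma,\Gamma$ do not depend on $\eta$, $m$ or $R$. It tends to zero if $\eta\to0$ and $\eta m\to\infty$.

**Theorem 3.** Fix $Z\ge1$, $\alpha\in(0,1)$ and $\delta>0$. There are strongly convex $C^2$ functions $f_1,\dots,f_n$ on $\mathbb R^2$, with a common gradient Lipschitz bound $L_i=L$, for which the following holds. For every small enough $\eta$ there is a strip such that, with $R$ its indicator, the algorithm of [9] with $b=1$ and $m=Z\lceil\eta^{-2}\rceil$ satisfies

$$\mathbb E[P(\tilde x_1)-P_*]\ge(1-\delta)\big(P(\tilde x_0)-P_*\big),\qquad\tilde x_0=0\ne x_*.$$

*Proof.* Let $n$ be large and even. Constants in $O(\cdot)$ depend only on $Z$ and $\alpha$, and those in $O_n(\cdot)$ may also depend on $n$. Put

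$$A_i=I\quad(i\text{ odd}),\qquad A_i=\frac14\begin{pmatrix}1&1\\1&2\end{pmatrix}\quad(i\text{ even}).$$

All matrices $J(s,A_i)$, with or without the rank-one term, have eigenvalues in some interval $[j_0,j_1]\subset(0,\infty)$. Let $\theta=j_0/(4j_1)$. Choose a convex $C^2$ function $\varphi$ that vanishes on $(-\infty,0]$ and has slope $1+\theta$ on $[1,\infty)$. For $x=(u,y)$ set

$$f_i(x)=\frac{x^TA_ix}{2n^3}-n^{-3/2}u+y+\mathbf 1_{i=1}\,\varphi(u/n-y).$$

The strip is $0\le y\le\bar\eta j_0/2$, where $\bar\eta=n^3\eta$. Since the $L_i$ are equal, gradients are sampled uniformly. Call a step a *kick* if it samples $i=1$.

We show that the iterates are unlikely to cross the window $2n\le u\le3n$. There the Hessians equal $A_i/n^3$, and the gradient estimate is

$$v=(-n^{-3/2},1)+\mathbf 1_{\rm kick}(1+\theta)(1/n,-1)+O(n^{-2}).$$

For an inverse metric $n^3J$, put $c=J_{12}/J_{22}$. The new coordinate $y^+$ is $y-\bar\eta(Jv)_2$ clipped to the strip, and

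$$u^+=u+c\,(y^+-y)-\bar\eta\,\frac{\det J}{J_{22}}\,v_1.\tag{17}$$

For large $n$, this has three consequences:

- A step that is not a kick ends at $y=0$. If it also starts there, it increases $u$.
- A kick from $y=0$ ends at $y^+=\bar\eta(\theta J_{22}+O(1/n))$.
- The last term of (17) increases $u$ by at most $O(\bar\eta n^{-3/2})$.

Sum (17) over a run of steps in the window. Up to boundary terms of size $O(\bar\eta)$, summation by parts turns $\sum c_k(y_{k+1}-y_k)$ into $\sum(c_k-c_{k+1})y_{k+1}$. A term of the latter sum vanishes unless $k=rZ$ and step $k$ is a kick. Call this event $\mathcal K_r$, and let $\mathcal K_r'$ be the event of a kick in the preceding $3Z+1$ steps.

Outside $\mathcal K_r'$, the points $x_{k-3Z},\dots,x_k$ have $y=0$ and increasing $u$. The metrics of steps $k$ and $k+1$ are then both built from multiples of $e_1=(1,0)$.

Let $c^{(r)}$ and $g^{(r)}$ be the values of $J_{12}/J_{22}$ and $J_{22}$ for $J(e_1,A_i)$, where $i$ is the Hessian index drawn after step $rZ$. The increase of $u$ over the run is at most $\bar\eta\sum_r\zeta_r+O_n(\eta)$, where

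$$\zeta_r=\mathbf 1_{\mathcal K_r}\Big[\theta\big(c^{(r-1)}-c^{(r)}\big)g^{(r-1)}+\frac{C_1}n+C_1\mathbf 1_{\mathcal K_r'}\Big]+C_1n^{-3/2}$$

and $C_1=C_1(Z,\alpha)$. The term $O_n(\eta)$ also absorbs the first $3Z+1$ steps of the run.

For odd $i$, the matrix $J(e_1,A_i)$ has $\tau=1$ and $J_{12}=0$. For even $i$, it has $\tau=2$, $J_{12}<0$ and a strictly larger $J_{22}$. The rank-one term is skipped in neither case. Thus $\operatorname{Cov}(c^{(r)},g^{(r)})$ is a negative constant, and for large $n$,

$$\mathbb E\zeta_r=\frac\theta n\operatorname{Cov}(c^{(r)},g^{(r)})+O(n^{-3/2})<0.$$

Fix such an $n$. Every step has length $O_n(\eta(1+\|x\|))$. Crossing the window therefore requires an interval of at least a constant times $1/\eta$ indices on which $\sum\zeta_r>0$.

The $\zeta_r$ are bounded, identically distributed and finitely dependent. Split them into finitely many independent subsequences and apply Hoeffding's inequality [7]. Each such interval then has a positive sum with probability exponentially small in $1/\eta$. There are at most $m^2$ intervals, so the crossing probability tends to zero with $\eta$.

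Without a crossing, $\tilde x_1$ has $u\le3n$, and hence $P(\tilde x_1)\ge-3n^{-1/2}$. On the other hand, $P(0)=0$, and for large $n$,

$$P_*\le P(n^{3/2},0)\le-\tfrac12+2n^{-1/2}\le-\tfrac13.$$

So the ratio of the errors is at least $1-9n^{-1/2}$ with probability tending to one. Choose $n$ large and then $\eta$ small. ∎

## 6 Conclusion

When only eigenvalue bounds on the metrics are known, the safe refresh interval for variance-reduced proximal steps is determined by the ratio $B/\min\{\kappa,hm\}$. For small steps, a large ratio gives the fixed-metric rate, and a small ratio permits exponential growth of the expected error. A smaller step size can compensate for frequent changes when $R=0$. With a general regularizer it cannot, as long as $hm\ge\kappa$.

Our constants depend on $\chi$, and we have not determined the sharp dependence. Theorem 3 refutes the rate stated in [9], but it does not show that the particular rank-one rule used there diverges.
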